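# Minimizing a Sum of p-Norms with Fewer Linear Systems (1 < p < ∞, p ≠ 2)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a sum of $m$ $p$-norms of $d$-dimensional affine functions, for a fixed $p\in(1,\infty)$ with $p\ne2$. The interior-point algorithm of Xue and Ye reaches accuracy $\epsilon$ after solving $O(\sqrt{md}\,\ell)$ linear systems, where $\ell$ is logarithmic in $m$, $d$, $1/\epsilon$ and the scale of the data. We give a deterministic algorithm that solves $O((\sqrt m+(md^{2-p})^{1/(p+2)})\,\ell)$ linear systems when $p<2$ and $O(\sqrt m\,d^{(p-2)/(3p-2)}\,\ell)$ when $p>2$. The systems have the same block structure as before, arithmetic is exact, and the constants depend only on $p$. For $p<2$ and $d\le m^{p/(4-2p)}$, the bound is $O(\sqrt m\,\ell)$, as for Euclidean norms. The algorithm follows a barrier path with a nonquadratic local model. For $p<2$, it runs a method of multipliers along the same path.

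**Key words.** Sum of norms, $p$-order cone, interior-point method, method of multipliers, reweighted least squares, facilities location.

**AMS subject classifications.** 68Q25, 90C25, 90C51.

## 1 Introduction

Given vectors $c_1,\dots,c_m\in R^d$, not all zero, and matrices $A_1,\dots,A_m\in R^{n\times d}$, consider the problem

$$f^*=\min_{u\in R^n}f(u),\qquad f(u)=\sum_{i=1}^m\|c_i-A_i^Tu\|_p. \tag{1.1}$$

We assume that $A=(A_1,\dots,A_m)$ has rank $n$, which can be arranged by deleting dependent rows. Nothing is assumed about the individual $A_i$. A point $u$ is *$\epsilon$-optimal* if $f(u)\le f^*+\epsilon$. With $\|\cdot\|$ denoting the Euclidean norm, put

$$\bar c=\max_i\|c_i\|,\qquad \ell=\log(2md\bar c/\epsilon),\qquad 0<\epsilon\le\bar c .$$

Problem (1.1) includes the Fermat problem, multi-facility location, and the shortest network problem under a given topology. Second-order methods for it repeatedly solve linear systems with matrices of the form

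$$\sum_{i=1}^m A_iH_iA_i^T,\qquad H_i\in R^{d\times d}\text{ positive definite}. \tag{1.2}$$

These matrices inherit the sparsity of the underlying network. We measure complexity by the number of such systems, each with one right-hand side.

For $p=2$, Xue and Ye [16] showed that $O(\sqrt m\,\ell)$ systems suffice. For general $p\in[1,\infty]$, they constructed self-concordant barriers with parameter $O(d)$ for the $p$-order cone and obtained the bound $O(\sqrt{md}\,\ell)$ [17, Theorem 5.1]. Nesterov [11] lowered the parameter to $4d$ by using power cones. The barrier for the three-dimensional power cone was improved by Chares [3] and made optimal by Zhang, Fu and Dai [18]. These results affect only the constant in the bound. Indeed, Bubeck, Cohen, Lee and Li [2] proved that, for fixed $p\neq2$, a symmetric self-concordant barrier for the $p$-norm ball has parameter at least $d$ up to logarithmic factors.

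A second line of work bounds the number of iterations in terms of $n$. The universal barrier [12] gives about $\sqrt n$ Newton steps, although its derivatives are expensive to compute. Efficient substitutes are known for linear programs [10] and semidefinite programs [15]. Such bounds give no gain when $n$ is of order $md$, as it is for tree networks.

For a *single* $p$-norm, the square-root bound has been beaten. Following the homotopy method of [2], Adil, Kyng, Peng and Sachdeva [1] used iterative refinement to solve the case $m=1$ with about $d^{|p-2|/(2p+|p-2|)}$ systems. See also Jambulapati, Liu and Sidford [8] and Ene, Nguyen and Vladu [6]. Chen and Ye [4] extended iterative refinement to certain mixed norms with both exponents larger than one. These methods rely on superlinear growth of the Bregman divergence, which fails for the outer sum in (1.1). To our knowledge, $O(\sqrt{md}\,\ell)$ has remained the best bound in terms of $m$ and $d$.

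This leaves the following question: *must a non-Euclidean norm cost an extra factor $\sqrt d$?* We show that it need not. For fixed $p$, an $\epsilon$-optimal solution can be computed with

$$O\Big(\big(\sqrt m+(md^{2-p})^{\frac1{p+2}}\big)\ell\Big)\ \ \text{if }1<p<2,\qquad O\Big(\sqrt m\,d^{\frac{p-2}{3p-2}}\,\ell\Big)\ \ \text{if }2<p<\infty \tag{1.3}$$

systems (1.2). These bounds are at most $O((\sqrt m+(md)^{1/3})\ell)$ and $O(\sqrt m\,d^{1/3}\ell)$, respectively. For $m=1$ they have the exponent of [1]. For $p=3/2$, the first is $O(\sqrt m\,\ell)$ for all $d\le m^{3/2}$.

Unlike the bound in [17], ours have constants that depend on $p$, and they do not cover $p=1$ or $p=\infty$. They count linear systems. We make no claim of a record in dense arithmetic cost, for which different techniques are used (see, e.g., [9]).

Several of our tools are known. The smoothing of $|y|^p$ comes from [2], and two-sided nonquadratic models come from [1]. Our least squares routine is a variant of those in [6, 7], which use the energy argument of Christiano et al. [5]. Interior-point and multiplier methods have been combined before, for example by Pougkakiotis and Gondzio [14].

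Two ingredients are new. The first is a model for the barrier whose validity restricts only one scalar per norm. It lets the path parameter decrease at rate $1/\sqrt m$ instead of $1/\sqrt{md}$. The second, for $p<2$, is a weak penalty term that makes the model problems easier. The bias it introduces is removed by updating multipliers and barrier weights together, at no cost in the order of the number of steps.

Section 2 reformulates (1.1), and section 3 studies the barrier and the penalty. The algorithm is described in section 4, and (1.3) is proved in section 5. Section 6 treats two applications, and section 7 contains closing remarks.

## 2 Perspective formulation

Fix $p\in(1,\infty)$ with $p\neq2$, and let

$$q=\frac p{p-1},\quad r=\max\{p,q\},\quad \beta=\frac r{r-2},\quad \bar p=\min\{p,2\},\quad L=\begin{cases}\sqrt m,&p<2,\\ 1,&p>2.\end{cases}$$

The symbols $C,C_0,C_1,\dots$ denote constants that are at least 1 and depend only on $p$. The value of an unnumbered $C$ may change between occurrences. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. Arithmetic is exact, and evaluating a power counts as one operation.

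Our variables are $v=(u,t,E)$, where $t\in R^m$ is positive and $E=(E_1,\dots,E_m)$ with $E_i\in R^d$. Let $\Omega$ be the set of these points. **The shifts $E_i$ are used only when $p<2$. When $p>2$, they are fixed at zero and all terms involving them are omitted.** Define

$$s_i=c_i-A_i^Tu-E_i,\qquad P(v)=\sum_{i=1}^m\left(\frac{t_i}q+\frac{\|s_i\|_p^p}{p\,t_i^{p-1}}\right).$$

The function $P$ is convex, being a sum of linear functions and perspectives of convex functions. By Young's inequality, its $i$th term is at least $\|s_i\|_p$. That term is at most $t_i$ when $t_i\ge\|s_i\|_p$. Thus (1.1) amounts to minimizing $P$ subject to $E=0$.

For a differentiable function $G$, we denote its Bregman divergence by

$$D_G(v',v)=G(v')-G(v)-\nabla G(v)^T(v'-v).$$

## 3 Barrier and penalty functions

Following [2], let

$$\varphi(y)=\begin{cases}\frac12y^2+\frac1p-\frac12,&|y|\le1,\\[2pt] \frac1p|y|^p,&|y|\ge1.\end{cases}$$

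Its derivative is locally Lipschitz. Our parameters are a number $\mu>0$, weights $W_i$, and multipliers $x_i\in R^d$. We always require

$$W_i\ge6d\mu,\qquad i=1,\dots,m. \tag{3.1}$$

Put $\rho_i=\mu^{1/p}t_i^{1/q}$ and $y_i=s_i/\rho_i$. The barrier and penalty terms are

$$B_i(v)=\mu\sum_{j=1}^d\varphi(y_{ij})-W_i\log t_i,\qquad U_i(v)=\frac{\mu\|E_i\|^2}{L\rho_i^2},\qquad U=\sum_iU_i .$$

The algorithm works with the function

$$F(v)=\sum_{i=1}^m\left(\frac{t_i}q+B_i(v)+x_i^TE_i+U_i(v)\right).$$

Since $\varphi(y)-|y|^p/p$ is bounded,

$$\Big|F(v)-P(v)-U(v)-\sum_i(x_i^TE_i-W_i\log t_i)\Big|\lesssim md\mu. \tag{3.2}$$

At a point $v$, we describe a direction $\Delta=(\Delta u,\Delta t,\Delta E)$ by its *local coordinates*

$$\tau_i=\frac{\Delta t_i}{t_i},\qquad e_i=\frac{\Delta E_i}{\rho_i},\qquad \xi_i=-\frac{A_i^T\Delta u}{\rho_i}-e_i-\tau_iy_i. \tag{3.3}$$

The linear map $J:\Delta\mapsto(\tau,e,\xi)$ is injective because $A$ has rank $n$. For scalars $y$ and $\xi$, let

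$$\Gamma(y,\xi)=(1+|y|+|\xi|)^{p-2}\xi^2.$$

Throughout this section, $v$ and $v'=v+\Delta$ are points of $\Omega$.

### 3.1 The barrier function

**Lemma 3.1** *The function $B_i$ is convex, and*

$$D_{B_i}(v',v)\ge\tfrac12W_i\big(\tau_i-\log(1+\tau_i)\big). \tag{3.4}$$

*If $|\tau_i|\le1/2$, then*

$$D_{B_i}(v',v)\asymp W_i\tau_i^2+\mu\sum_j\Gamma(y_{ij},\xi_{ij}). \tag{3.5}$$

**Proof.** Drop the index $i$ and consider one coordinate $y$, with local coordinate $\xi$. Put $b=1+\lambda\tau$. At the point $v+\lambda\Delta$, the coordinate $y$ takes the value

$$Y(\lambda)=b^{1/p}y+\lambda b^{-1/q}\xi. \tag{3.6}$$

Hence $Y'(0)=\xi+\tau y/p$ and $Y''(0)=-\tau^2y/(pq)-2\tau\xi/q$. The second derivative of $\varphi(Y(\lambda))$ at $\lambda=0$ is therefore

$$(p-1)|y|^{p-2}\xi^2\quad\text{if }|y|>1,\qquad \xi^2+\Big(\frac1p-\frac1q\Big)\Big(2y\tau\xi+\frac{y^2\tau^2}p\Big)\quad\text{if }|y|<1.$$

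The last expression lies between $\frac12\xi^2-3\tau^2$ and $2\xi^2+2\tau^2$.

At a general $\lambda$, the same formulas hold with $(y,\tau,\xi)$ replaced by $(Y(\lambda),\tau/b,b^{-1-1/q}\xi)$, the corresponding quantities at $v+\lambda\Delta$. As $Y$ is analytic, $|Y|=1$ holds either at finitely many points of $[0,1]$ or identically. In the latter case both formulas apply. So $\phi(\lambda)=B(v+\lambda\Delta)$ is $C^1$ and piecewise $C^2$, and

$$D_B(v',v)=\int_0^1(1-\lambda)\phi''(\lambda)\,d\lambda.$$

By (3.1), $\phi''\ge(W-3d\mu)\tau^2/b^2\ge\frac12W\tau^2/b^2$. This proves convexity and (3.4).

Now let $|\tau|\le1/2$ and put $\sigma=\lambda/b$. Then $b\asymp1$ and $Y=b^{1/p}(y+\sigma\xi)$, so

$$\phi''(\lambda)\asymp W\tau^2+\mu\sum_j(1+|y_j+\sigma\xi_j|)^{p-2}\xi_j^2.$$

It remains to show, for one coordinate with $\xi\ne0$ and $S=1+|y|+|\xi|$, that

$$\int_0^1(1-\lambda)(1+|y+\sigma\xi|)^{p-2}d\lambda\asymp S^{p-2}. \tag{3.7}$$

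We have $d\sigma/d\lambda=b^{-2}\asymp1$, $\sigma(1/2)\ge2/5$ and $\sigma(1)\le2$. Up to constants, the left side of (3.7) thus lies between the integrals of $(1+|y+\sigma\xi|)^{p-2}d\sigma$ over $[0,2/5]$ and over $[0,2]$. For $0\le\sigma\le2$,

$$\tfrac15S\min\{1,|\sigma+y/\xi|\}\le1+|y+\sigma\xi|\le2S .$$

For the lower bound, use $|y+\sigma\xi|\ge|y|/2$ if $|y|\ge4|\xi|$, and use $S\le5(1+|\xi|)$ otherwise. Since $p-2>-1$, the integral of $\min\{1,|\sigma+y/\xi|\}^{p-2}$ over either interval is $\asymp1$, uniformly in $y/\xi$. This gives (3.7). □

Observe that (3.5) places no restriction on the size of $\xi_i$.

### 3.2 The penalty function

**Lemma 3.2** *Let $p<2$. Then $U_i$ is convex. If $|\tau_i|\le1/2$, then*

$$D_{U_i}(v',v)\asymp\frac\mu L\|e_i\|^2+U_i(v)\tau_i^2.$$

**Proof.** Drop the index $i$, and put $a=2/q\in(0,1)$ and $b=1+\tau$. Then $U(v')=\frac\mu Lb^{-a}\|E/\rho+e\|^2$, and expanding gives

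$$D_U(v',v)=\frac\mu L\,b^{-a}\big\|e+(1-b^a)E/\rho\big\|^2+U(v)\,(1+a\tau-b^a).$$

Both terms are nonnegative, which proves convexity. For $|\tau|\le1/2$ we have $b\asymp1$, $|1-b^a|\le|\tau|$ and $1+a\tau-b^a\asymp\tau^2$. The triangle inequality now gives both bounds. □

Define $\omega_i=(W_i+U_i(v))/\mu\ge6d$ and the *local model*

$$M(\Delta)=\sum_{i=1}^m\Big(\omega_i\tau_i^2+\frac{\|e_i\|^2}L+\sum_{j=1}^d\Gamma(y_{ij},\xi_{ij})\Big).$$

The function $M$ is even, and the definition of $\Gamma$ gives

$$M(\lambda\Delta)\le\lambda^{\bar p}M(\Delta)\le\lambda M(\Delta),\qquad0\le\lambda\le1. \tag{3.8}$$

Since $D_F=\sum_iD_{B_i}+D_U$, the two lemmas yield the following.

**Theorem 3.1** *Under (3.1), $F$ is convex on $\Omega$ and $0\le D_U\le D_F$. If $\|\tau\|_\infty\le1/2$, then*

$$C_0^{-1}\mu M(\Delta)\le D_F(v+\Delta,v)\le C_0\,\mu M(\Delta).$$ □

### 3.3 Changing the parameters

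**Lemma 3.3** *There is $h_0\in(0,1/4]$, depending only on $p$, with the following property. Let $0<h\le h_0$ and $|\tilde W_i-W_i|\le2hW_i$. Let $\tilde B_i$ be the barrier term with parameters $(1-h)\mu$ and $\tilde W_i$, and put $N_i=\tilde B_i-B_i$. Then*

$$|N_i(v')-N_i(v)|\le\tfrac14D_{B_i}(v',v)+Ch^2W_i .$$

**Proof.** Drop the index $i$. We have $N=\mu\sum_j\chi(y_j)-(\tilde W-W)\log t$, where

$$\chi(y)=(1-h)\varphi\big((1-h)^{-1/p}y\big)-\varphi(y).$$

This function vanishes for $|y|\ge1$. Since $\varphi'$ is bounded and Lipschitz on $[-2,2]$, we get $|\chi'|\lesssim h$, and hence $|\chi|\lesssim h$.

Suppose first that $|\tau|\le1/2$. For one coordinate, let $y'=Y(1)$ as in (3.6). We claim that

$$|\chi(y')-\chi(y)|\lesssim h\big(|\tau|+\Gamma(y,\xi)^{1/2}\big).$$

The left side is zero unless $|y|<1$ or $|y'|<1$. In either of these cases $|y|\lesssim1+|\xi|$, so

$$|y'-y|\lesssim|\tau|+|\xi|\qquad\text{and}\qquad \min\{1,\xi^2\}\lesssim\Gamma(y,\xi).$$

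The claim follows from $|\chi(y')-\chi(y)|\lesssim h\min\{1,|y'-y|\}$. Summing over the coordinates, and using the Cauchy–Schwarz inequality, (3.1) and (3.5), we obtain

$$|N(v')-N(v)|\le Ch\sqrt{W\,D_B(v',v)}\le\tfrac14D_B(v',v)+C^2h^2W .$$

If $|\tau|>1/2$, then $1+|\log(1+\tau)|\lesssim\tau-\log(1+\tau)$. By (3.4),

$$|N(v')-N(v)|\lesssim hW(1+|\log(1+\tau)|)\lesssim hD_B(v',v).$$

This suffices when $h_0$ is small enough. □

## 4 A path-following multiplier algorithm

We first approximate the model problem by a sequence of least squares problems. We then build a centering step from it, and finally state the main iteration.

### 4.1 Reweighted least squares

The next lemma adapts the method of [6, 7]. Its bound does not depend on the number of coordinates, and it needs curvature only along the feasible set.

Let $\mathcal A$ be a nonempty affine subspace of a Euclidean space, $Q$ a positive definite quadratic form, and $\pi=(\pi_j)$ a linear map such that

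$$Q(z-z')\ge L\|\pi(z-z')\|^2\qquad\text{for all }z,z'\in\mathcal A. \tag{4.1}$$

For $w\ge0$, put $Q_w(z)=Q(z)+\sum_jw_j\pi_j(z)^2$ and $\mathcal E(w)=\min_{\mathcal A}Q_w$.

**Lemma 4.1** *Let $R>0$, and let $T$ be a positive integer with $T^{3r-2}\ge R^{r-2}/L^r$. By minimizing at most $2T+1$ of the forms $Q_w$ over $\mathcal A$, we can find one of the following:*

*(i) a point $z\in\mathcal A$ with $Q(z)+\|\pi(z)\|_r^r\lesssim R$;*

*(ii) a vector $w\ge0$ with $\mathcal E(w)>R$ and $\sum_jw_j^\beta\le2\beta\,\mathcal E(w)$.*

**Proof.** Start with $w^0=0$. Let $z^k$ minimize $Q_{w^k}$ over $\mathcal A$, write $\pi^k=\pi(z^k)$, and set

$$w_j^{k+1}=\max\Big\{w_j^k,\ \min\{|\pi_j^k|^{r-2},\,2w_j^k+L\}\Big\}.$$

Put $\delta_j^k=w_j^{k+1}-w_j^k\in[0,L+w_j^k]$ and $G_k=\sum_j\delta_j^k(\pi_j^k)^2$. For $z\in\mathcal A$, optimality of $z^k$ gives $Q_{w^k}(z)=\mathcal E(w^k)+Q_{w^k}(z-z^k)$. By (4.1),

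$$Q_{w^{k+1}}(z)\ge\mathcal E(w^k)+\sum_j\delta_j^k\big[(\pi_j(z)-\pi_j^k)^2+\pi_j(z)^2\big]\ge\mathcal E(w^k)+\tfrac12G_k .$$

If $\delta_j^k>0$, then $w_j^{k+1}\le|\pi_j^k|^{r-2}$. As $(\beta-1)(r-2)=2$, it follows that

$$(w_j^{k+1})^\beta-(w_j^k)^\beta\le\beta\,\delta_j^k(\pi_j^k)^2.$$

Summing these inequalities, we get

$$\sum_j(w_j^k)^\beta\le\beta\sum_{l<k}G_l\le2\beta\,\mathcal E(w^k). \tag{4.2}$$

So (ii) holds if $\mathcal E(w^k)>R$ for some $k\le2T$.

Otherwise $\sum_{k<2T}G_k\le2R$. Let $I$ consist of the $T$ indices $k<2T$ with the smallest $G_k$. Then $G_k\le2R/T$ for $k\in I$. Put $z=\frac1T\sum_{k\in I}z^k$. Convexity gives $Q(z)\le R$. The numbers $\eta_j=\max_{k\in I}\delta_j^k(\pi_j^k)^2$ satisfy

$$\sum_j\eta_j\le2R,\qquad\max_j\eta_j\le2R/T.$$

Fix $j$, and call an index $k<2T$ *large* if $|\pi_j^k|^{r-2}>2w_j^k+L$. If $k$ is not large, then $|\pi_j^k|^{r-2}\le w_j^{k+1}\le w_j^{2T}$. If $k$ is large, then $\delta_j^k=L+w_j^k$, and $L+w_j$ doubles. Hence the $l$th large index, counted from $l=0$, has $\delta_j^k\ge2^lL$. If that index lies in $I$, then $|\pi_j^k|\le2^{-l/2}\sqrt{\eta_j/L}$. Therefore

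$$|\pi_j(z)|\le(w_j^{2T})^{1/(r-2)}+\frac4T\sqrt{\eta_j/L}.$$

Taking $r$th powers and using (4.2), we conclude that

$$\|\pi(z)\|_r^r\lesssim R+\frac{R\,(R/T)^{r/2-1}}{T^rL^{r/2}}=R+R\left(\frac{R^{r-2}}{L^rT^{3r-2}}\right)^{1/2}\le2R.$$ □

### 4.2 Centering

From now on, let

$$T=\Big\lceil(d^{r-2}/L^r)^{1/(3r-2)}\Big\rceil. \tag{4.3}$$

Fix $v\in\Omega$, and put $g=\nabla F(v)/\mu$ and $\alpha_{ij}=(1+|y_{ij}|)^{|p-2|}\ge1$. For $w\ge0$, define

$$V_w(\Delta)=\sum_i\Big(\omega_i\tau_i^2+\frac{\|e_i\|^2}L+\sum_j(\alpha_{ij}+w_{ij})^{\pm1}\xi_{ij}^2\Big),$$

with exponent $+1$ if $p>2$ and $-1$ if $p<2$. By a *solve* we mean the computation of

$$\Delta_w=\arg\min_\Delta\ \{2g^T\Delta+V_w(\Delta)\}. \tag{4.4}$$

Section 5.4 shows that a solve amounts to one system (1.2).

**Lemma 4.2** *Let $0<R\le d$. With at most $2T+1$ solves, we can do one of the following:*

*(a) find $\Delta$ with $g^T\Delta=-R$ and $M(\Delta)\le C_1R$;*

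*(b) establish that $|g^T\Delta|\le C_1(R+M(\Delta))$ for all $\Delta$.*

**Proof.** If $g=0$, then (b) holds. Assume $g\neq0$.

*The case $p>2$.* Here $\Gamma(y,\xi)\asymp\alpha\xi^2+|\xi|^p$. Apply Lemma 4.1 with

$$\mathcal A=\{\Delta:g^T\Delta=-R\},\qquad Q=V_0,\qquad\pi(\Delta)=\xi .$$

Condition (4.1) holds because $L=1\le\alpha_{ij}$. The minimizer of $Q_w=V_w$ over $\mathcal A$ is a multiple of $\Delta_w$. Outcome (i) gives (a).

In outcome (ii), Young's inequality with exponents $\beta$ and $p/2$ shows that every $\Delta\in\mathcal A$ satisfies

$$\mathcal E(w)\le Q(\Delta)+\frac1{4\beta}\sum_{i,j}w_{ij}^\beta+C\sum_{i,j}|\xi_{ij}|^p\le\tfrac12\mathcal E(w)+CM(\Delta).$$

Thus $R\lesssim M$ on $\mathcal A$. Now take any $\Delta$ with $|g^T\Delta|>R$, and put $\lambda=R/|g^T\Delta|$. One of $\pm\lambda\Delta$ lies in $\mathcal A$, so (3.8) gives $R\lesssim\lambda M(\Delta)$. This proves (b).

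*The case $p<2$.* Here $\Gamma(y,\xi)\asymp\min\{\xi^2/\alpha,|\xi|^p\}$. Apply Lemma 4.1 to dual vectors $z=(z^\tau,z^e,z^\xi)$, with

$$\mathcal A=\{z:J^Tz=g\},\qquad \pi(z)=z^\xi,\qquad Q(z)=\sum_i\Big(\frac{(z_i^\tau)^2}{\omega_i}+L\|z_i^e\|^2+\sum_j\alpha_{ij}(z_{ij}^\xi)^2\Big).$$

The set $\mathcal A$ is nonempty since $J$ is injective. A direction that changes only $E$ has $J\Delta=(0,e,-e)$, with $e$ arbitrary. Hence $J^Tz=0$ implies $z^e=z^\xi$, and (4.1) holds. This is where the shifts are useful: they supply the curvature $L=\sqrt m$.

Let $(\tau,e,\xi)=J\Delta_w$, and define $z=-(\omega\tau,\ e/L,\ \xi/(\alpha+w))$ componentwise. The optimality condition of (4.4) says that $z\in\mathcal A$. Moreover, $\nabla Q_w(z)=-2J\Delta_w$ is orthogonal to the kernel of $J^T$. So $z$ minimizes $Q_w$ over $\mathcal A$, and

$$\mathcal E(w)=V_w(\Delta_w)=-g^T\Delta_w .$$

In outcome (i), we have $g^T\Delta=z^TJ\Delta$ for every $\Delta$. Young's inequality gives

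$$|z^\xi_{ij}\xi_{ij}|\le\alpha_{ij}(z_{ij}^\xi)^2+|z_{ij}^\xi|^q+\min\{\xi_{ij}^2/\alpha_{ij},|\xi_{ij}|^p\}.$$

Bounding the other products by weighted squares, we get $|g^T\Delta|\le Q(z)+\|z^\xi\|_q^q+CM(\Delta)$. This proves (b).

In outcome (ii), we use the scalar inequality

$$\min\{\xi^2/\alpha,|\xi|^p\}\le\frac{2\xi^2}{\alpha+w}+w^\beta .$$

It is clear for $w\le\alpha$. For $w>\alpha$, it follows from $|\xi|^p\le\xi^2/w+w^\beta$, since $\beta=p/(2-p)$. Consequently $M(\Delta_w)\lesssim\mathcal E(w)$. By (3.8), the direction $(R/\mathcal E(w))\Delta_w$ satisfies (a). □

**Definition 4.1** *A point $v\in\Omega$ is* centered *for $F$ if*

$$|\nabla F(v)^T(v'-v)|\le d\mu+\tfrac12D_F(v',v)\qquad\text{for all }v'\in\Omega .$$

For a centered point $v$ and every $v'\in\Omega$, we thus have

$$\tfrac12D_F(v',v)-d\mu\le F(v')-F(v)\le\tfrac32D_F(v',v)+d\mu. \tag{4.5}$$

**Theorem 4.1** *Assume (3.1), and let $v\in\Omega$. With at most $2T+1$ solves, we can either move to a point of $\Omega$ where $F$ is smaller by at least $d\mu/C$, or establish that $v$ is centered.*

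**Proof.** Define $\lambda\in(0,1)$ by $C_0C_1\lambda^{\bar p-1}=1/4$, and apply Lemma 4.2 with $R=\lambda d/(4C_0C_1)$.

In case (a), $6d\|\tau\|_\infty^2\le M(\Delta)\le d$, so $\|\tau\|_\infty\le1/2$. By Theorem 3.1 and (3.8),

$$F(v+\lambda\Delta)-F(v)\le\mu\big(-\lambda R+C_0C_1\lambda^{\bar p}R\big)=-\tfrac34\lambda R\mu .$$

In case (b), applying the inequality to $\lambda\Delta$ and using (3.8) gives, for all $\Delta$,

$$|\nabla F(v)^T\Delta|\le\frac{\mu\,(d+M(\Delta))}{4C_0}.$$

If $\|\tau\|_\infty\le1/2$, Theorem 3.1 yields the inequality of Definition 4.1. If $\|\tau\|_\infty=1/2$, then $M(\Delta)\ge d$, and we get the stronger inequality

$$|\nabla F(v)^T\Delta|\le\tfrac12D_F(v+\Delta,v).$$

This extends to all $v+\Delta\in\Omega$ with $\|\tau\|_\infty>1/2$. Indeed, convexity gives $D_F(v+\sigma\Delta,v)\le\sigma D_F(v+\Delta,v)$ for $0\le\sigma\le1$, and we take $\sigma=1/(2\|\tau\|_\infty)$. □

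One application of Theorem 4.1 is called a *centering step*. To *center* means to repeat such steps until the current point is declared centered.

### 4.3 The main iteration

Let $h=1/(K\sqrt m)$, where $K\ge1/h_0$ is a constant depending only on $p$, to be fixed in Lemma 5.3.

**Stage 0.** Set $\mu=\sqrt m\,\bar c$, $W_i=6d\mu$ and $x_i=0$. Center, starting from $u=0$, $t_i=qW_i$, $E=0$. Call the result $v^0$.

**Stage $k+1$.** With all right-hand sides evaluated at $v^k$ and the current parameters, set

$$\mu^+=(1-h)\mu,\qquad x_i^+=x_i+\frac{\mu E_i}{4L\rho_i^2},\qquad W_i^+=(1-2h)W_i+6hd\mu+\frac{U_i}{4q}. \tag{4.6}$$

Center for the new function $F^+$, starting from $v^k$. Call the result $v^{k+1}$.

Condition (3.1) is preserved, because

$$W_i^+-6d\mu^+=(1-2h)(W_i-6d\mu)+\frac{U_i}{4q}. \tag{4.7}$$

When $p>2$, we simply have $W_i=6d\mu$ throughout. When $p<2$, the change in $x_i$ and the last term of $W_i^+$ together add $\frac18\nabla U(v^k)$ to the gradient at $v^k$. Adding back the gradient of a penalty is the device of Bregman iteration [13]. Here its $t$-component is absorbed into the barrier weights.

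## 5 Complexity and implementation

An individual stage may take many centering steps. We show that the average number is bounded, and then that the iterates approach optimality.

### 5.1 Initial point

**Lemma 5.1** *Stage 0 takes $O(1)$ centering steps, and $U(v^0)\le\mu/2$.*

**Proof.** The function $t/q-W_i\log t$ is minimized at $t=qW_i$, and $\varphi$ is minimized at $0$. Hence $F\ge F_{\rm low}+U$ on $\Omega$, where

$$F_{\rm low}=\sum_i\big(W_i-W_i\log(qW_i)+d\mu\varphi(0)\big).$$

At the starting point $\rho_i\ge\mu$, so $\sum_i\|y_i\|^2\le m\bar c^2/\mu^2=1$ and $F\le F_{\rm low}+\mu/2$. Both statements now follow from Theorem 4.1. □

### 5.2 The number of centering steps

The upper bound in the next lemma charges the work of a stage to the decrease of the penalty. The lower bound forces a large penalty to decrease.

**Lemma 5.2** *Let $v$ be centered for $F$, and suppose that $h\le h_0$ and*

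$$h^2\sum_iW_i\le d\mu. \tag{5.1}$$

*Let $F^+$ be obtained from (4.6) at $v$. Then $F^+$ is bounded below. If $v^+$ is centered for $F^+$, then*

$$\frac{U(v)}{C_2L}-C_2d\mu\ \le\ F^+(v)-F^+(v^+)\ \le\ \gamma\big(U(v)-U(v^+)\big)+C_2d\mu. \tag{5.2}$$

*Here $U$ is evaluated with the old $\mu$, the number $\gamma\in[1/8,1]$ depends only on $h$ and $p$, and $C_2$ does not depend on $K$.*

**Proof.** For $p<2$, changing $\mu$ multiplies $U$ by $1+\delta=(1-h)^{1-2/p}$, where $0\le\delta\le2h$. For $p>2$, put $\delta=0$. Let $\gamma=\frac18+\delta$, and take $\tilde W_i=(1-2h)W_i+6hd\mu$ in Lemma 3.3. For every $v'=v+\Delta\in\Omega$,

$$F^+(v')-F^+(v)=F(v')-F(v)+\tfrac18\Lambda(v')+\delta\big(U(v')-U(v)\big)+\sum_i\big(N_i(v')-N_i(v)\big), \tag{5.3}$$

where

$$\Lambda(v')=\sum_i\Big(\frac{2\mu}{L\rho_i^2}E_i^T\Delta E_i-\frac2qU_i(v)\log(1+\tau_i)\Big).$$

By Lemma 3.3 and (5.1), the last sum in (5.3) is at most $\frac14D_F(v',v)+Cd\mu$ in absolute value.

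Since $\log(1+\tau_i)\le\tau_i$ and $D_U\le D_F$,

$$\Lambda(v')\ge\nabla U(v)^T\Delta\ge U(v')-U(v)-D_F(v',v).$$

Substituting this and (4.5) into (5.3), we find

$$F^+(v')-F^+(v)\ge\Big(\frac12-\frac18-\frac14\Big)D_F(v',v)+\gamma\big(U(v')-U(v)\big)-Cd\mu .$$

Hence $F^+$ is bounded below, and the upper bound in (5.2) holds.

For the lower bound, let $v'=(u,t,(1-\sigma/L)E)$ with $\sigma=1/(32C_0)$. If $p>2$, then $v'=v$ and the following relations are trivial. If $p<2$, then $\tau=0$, $\xi=-e$ and $\Gamma(y,\xi)\le\xi^2$. Therefore

$$\mu M(\Delta)\le2\mu\sum_i\|e_i\|^2=\frac{2\sigma^2U(v)}L,\qquad\Lambda(v')=-\frac{2\sigma U(v)}L,\qquad U(v')\le U(v).$$

By (5.3), (4.5) and Theorem 3.1,

$$F^+(v')-F^+(v)\le\frac74D_F(v',v)-\frac{\sigma U(v)}{4L}+Cd\mu\le-\frac{\sigma U(v)}{8L}+Cd\mu .$$

Finally, $F^+(v^+)\le F^+(v')+d\mu$, by (4.5) applied to $F^+$ at $v^+$. □

Let $\mu_k=(1-h)^k\sqrt m\,\bar c$. With the parameters of stage $k$, define

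$$\mathcal U_k=\frac{U(v^k)}{d\mu_k},\qquad\mathcal W_k=\frac{\sum_i(W_i-6d\mu_k)}{d\mu_k}.$$

**Lemma 5.3** *Let $C_3=32C_2^2$ and $K=\max\{2C_3,1/h_0\}$. Then every stage terminates, (5.1) holds at every stage, and*

$$\mathcal U_k\le C_3L,\qquad\mathcal W_k\le C_3L/h. \tag{5.4}$$

*Stages $0,\dots,k$ together take $O(k+1)$ centering steps.*

**Proof.** Note that $hL\le1/K$. For $k=0$, (5.4) follows from Lemma 5.1. Suppose that it holds for $k$. Then

$$\frac{h^2\sum_iW_i}{d\mu_k}=h^2(6m+\mathcal W_k)\le\frac6{K^2}+\frac{C_3}K\le1.$$

So (5.1) holds, and stage $k+1$ terminates by Lemma 5.2 and Theorem 4.1.

With $U$ evaluated at the old parameter $\mu_k$, we have

$$\frac{U(v^{k+1})}{d\mu_k}=(1-h)^{2/p}\,\mathcal U_{k+1}\ge(1-2h)\,\mathcal U_{k+1}.$$

Comparing the two ends of (5.2), and using $1/8\le\gamma\le1$, gives

$$(1-2h)\,\mathcal U_{k+1}\le\Big(1-\frac1{C_2L}\Big)\mathcal U_k+16C_2\le C_3L\Big(1-\frac1{2C_2L}\Big).$$

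Since $2h\le1/(2C_2L)$, it follows that $\mathcal U_{k+1}\le C_3L$. Also, (4.7) gives

$$\mathcal W_{k+1}\le(1-h)\mathcal W_k+\mathcal U_k\le C_3L/h.$$

This completes the induction.

By Theorem 4.1, stage $k+1$ takes at most $1+C\mathcal P_k$ centering steps, where

$$\mathcal P_k=\frac{F^+(v^k)-F^+(v^{k+1})}{d\mu_k}\le\gamma(\mathcal U_k-\mathcal U_{k+1})+2h\,\mathcal U_{k+1}+C_2 .$$

Here $2h\,\mathcal U_{k+1}\le1$, and $\gamma$ is the same in all stages. The first term telescopes and $\mathcal U_0\le1/2$, which proves the last statement. □

From here on, constants may depend on $K$, which itself depends only on $p$.

### 5.3 Accuracy

**Lemma 5.4** *Let $v^k=(u,t,E)$. If $\mu_k\le\bar c$, then*

$$f(u)-f^*\le C_4\,md\,\bar c\,(\mu_k/\bar c)^{1/p}.$$

**Proof.** Write $v=v^k$, $\mu=\mu_k$, $\nu=md\mu$ and $Z=\sum_i\|E_i\|_p$. By (5.1) and (5.4),

$$\sum_iW_i\lesssim\nu,\qquad U(v)\le LU(v)\lesssim\nu .$$

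We first show that

$$Z\lesssim\nu^{1/p}P(v)^{1/q}. \tag{5.5}$$

For $p>2$, we have $Z=0$. For $p<2$, the inequality $|z|^p\le1+z^2$ gives

$$\sum_i\|E_i/\rho_i\|_p^p\le md+LU(v)/\mu\lesssim md .$$

Also $\sum_i\rho_i^q=\mu^{q/p}\sum_it_i\le q\mu^{q/p}P(v)$. Hölder's inequality now yields (5.5).

Let $u^*$ solve (1.1). Define $v^*=(u^*,t^*,E)$, with the same $E$ and with $t_i^*=\|c_i-A_i^Tu^*-E_i\|_p+\mu$. Then

$$P(v^*)\le\sum_it_i^*\le f^*+Z+\nu .$$

At the midpoint $v'=(v+v^*)/2$, the shifts are unchanged and $t_i'\ge t_i/2$. Hence the multiplier terms are unchanged and $U(v')\le2U(v)$. By (4.5), (3.2) and the convexity of $P$,

$$-d\mu\le F(v')-F(v)\le\tfrac12\big(P(v^*)-P(v)\big)+U(v)+(\log2)\sum_iW_i+C\nu .$$

Thus $P(v)\le f^*+Z+C\nu$. Young's inequality in (5.5) gives $Z\le\frac12P(v)+C\nu$, so $P(v)\lesssim f^*+\nu$. Since $f^*\le f(0)\le md\bar c$ and $\nu\le md\bar c$, we get $P(v)\lesssim md\bar c$. Finally,

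$$f(u)\le P(v)+Z\le f^*+2Z+C\nu\le f^*+C\nu^{1/p}(md\bar c)^{1/q}.$$ □

We stop the algorithm after the first stage with $\mu_k\le\bar c\,\big(\epsilon/(C_4md\bar c)\big)^p$. This stage has $k=O(\sqrt m\,\ell)$, so Lemmas 5.3 and 5.4 give the following.

**Corollary 5.1** *For fixed $p\in(1,\infty)$ with $p\ne2$, the algorithm finds an $\epsilon$-optimal solution in $O(\sqrt m\,\ell)$ centering steps.* □

### 5.4 Search direction

It remains to implement (4.4). Use $(\Delta u,\tau,e)$ as variables, and write $\xi_i=\zeta_i-e_i$, where $\zeta_i=-A_i^T\Delta u/\rho_i-\tau_iy_i$. When $p<2$, each $e_{ij}$ can be eliminated by a scalar minimization. In both cases, the quadratic part of the remaining problem is

$$\sum_i\big(\omega_i\tau_i^2+\zeta_i^T\Theta_i\zeta_i\big),\qquad\Theta_i=\begin{cases}\operatorname{diag}_j\big(1/(L+\alpha_{ij}+w_{ij})\big),&p<2,\\ \operatorname{diag}_j(\alpha_{ij}+w_{ij}),&p>2.\end{cases}$$

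Eliminating the scalars $\tau_i$ leaves a system for $\Delta u$ with matrix (1.2), where

$$H_i=\frac1{\rho_i^2}\left(\Theta_i-\frac{\Theta_iy_iy_i^T\Theta_i}{\omega_i+y_i^T\Theta_iy_i}\right).$$

This matrix is positive definite because $\omega_i>0$.

The gradient, the right-hand side, the back substitution and the updates of section 4 take $O(md)$ operations and $O(1)$ products with $A$ and $A^T$ per solve. For dense data, forming and solving the system takes $O(mdn^2+n^3)$ operations. This is within the cost bound for one iteration in [17].

**Theorem 5.1** *Fix $p\in(1,\infty)$ with $p\ne2$, and let $0<\epsilon\le\bar c$. In exact arithmetic, the algorithm of section 4 computes an $\epsilon$-optimal solution of (1.1) by solving*

$$O\Big(\big(\sqrt m+(md^{2-p})^{\frac1{p+2}}\big)\log\frac{2md\bar c}\epsilon\Big)\quad\text{if }p<2,\qquad O\Big(\sqrt m\,d^{\frac{p-2}{3p-2}}\log\frac{2md\bar c}\epsilon\Big)\quad\text{if }p>2$$

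*linear systems of the form (1.2). Each $H_i$ is a diagonal matrix minus a matrix of rank at most one. The additional work per system is $O(md)$ operations and $O(1)$ products with $A$ and $A^T$. The implied constants depend only on $p$.*

**Proof.** By Corollary 5.1 and Theorem 4.1, the number of systems is $O(\sqrt m\,T\ell)$. If $p>2$, then $r=p$ and $L=1$, so (4.3) gives $T\le2d^{(p-2)/(3p-2)}$. If $p<2$, then $r=q$, $L=\sqrt m$, and

$$\frac{q-2}{3q-2}=\frac{2-p}{p+2},\qquad\frac q{3q-2}=\frac p{p+2}.$$

Therefore

$$\sqrt m\,T\le\sqrt m+m^{\frac12-\frac p{2(p+2)}}d^{\frac{2-p}{p+2}}=\sqrt m+(md^{2-p})^{\frac1{p+2}}.$$ □

**Corollary 5.2** *If $p\in(1,2)$ is fixed and $d\le m^{p/(4-2p)}$, then $O(\sqrt m\,\ell)$ linear systems suffice. The condition on $d$ holds whenever $d\le\sqrt m$.* □

## 6 Applications

We return to the two applications considered in [17], with the dimension $d$ as part of the input. As before, $p\in(1,\infty)$ is fixed and $p\ne2$. Write

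$$\Psi_p(m,d)=\begin{cases}\sqrt m+(md^{2-p})^{1/(p+2)},&p<2,\\ \sqrt m\,d^{(p-2)/(3p-2)},&p>2.\end{cases}$$

### 6.1 Multi-facility location

Here $N$ new facilities are to be placed in $R^d$. The objective is a nonnegatively weighted sum of their $p$-norm distances to existing facilities and to one another. Each positive weight contributes one term to (1.1), with the weight absorbed into $c_i$ and $A_i$. Theorem 5.1 gives the following.

**Theorem 6.1** *A $p$-norm multi-facility location problem in $R^d$ with $m$ positive weights can be solved to accuracy $\epsilon$ with $O(\Psi_p(m,d)\,\ell)$ linear systems of order at most $dN$.* □

### 6.2 Shortest networks under a given topology

A full Steiner topology on $N\ge3$ given points of $R^d$ has $N-2$ free vertices and $2N-3$ edges. Minimizing its total $p$-norm length is an instance of (1.1) with $m=2N-3$ and $n=d(N-2)$. The nonzero $d\times d$ blocks of (1.2) follow the tree on the free vertices. Eliminating leaves, as in [16], creates no new blocks and solves the system in $O(Nd^3)$ operations.

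**Theorem 6.2** *An $\epsilon$-optimal $p$-norm network under a given full Steiner topology on $N$ points of $R^d$ can be computed with $O(\Psi_p(N,d)\,\ell)$ linear systems, each requiring $O(Nd^3)$ operations. If $p<2$ and $d\le N^{p/(4-2p)}$, the number of systems is $O(\sqrt N\,\ell)$.* □

For this problem, both $\sqrt{md}$ and $\sqrt n$ are of order $\sqrt{Nd}$. Thus, as $d$ grows, Theorem 6.2 also improves on the iteration bound given by the universal barrier.

## 7 Conclusions

For every fixed $p\in(1,\infty)$ other than 2, we have lowered the power of $d$ in the number of linear systems needed to minimize a sum of $p$-norms. The dependence on the accuracy remains logarithmic. For $p<2$, the dimension enters only through an additive term and the logarithm.

When $d=1$, problem (1.1) is general $\ell_1$ regression with $m$ rows, so lowering the term $\sqrt m$ would also lower the iteration bound for that linear program. We do not know whether an additive bound holds for $p>2$. Our argument for it uses the convexity of $\|E_i\|^2/t_i^{2/q}$, which fails in that range. We have not optimized the dependence of the constants on $p$, and we have not tested the algorithm numerically.
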